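# Drifting gains limit the accuracy of Nash equilibrium seeking in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremum seeking algorithm of Krilašević and Grammatico solves merely monotone games with uncoordinated constant gains. We determine how much of this guarantee survives when the gains drift by a relative amount η. Suppose that all agents run the same time-invariant rule with n states, driven by their own partial gradients. We prove that the worst-case pseudogradient residual over normalized monotone games is at least $(c\eta)^{2n-1}$, with c an absolute constant. The bound holds along trajectories for linear rules. For smooth nonlinear rules it holds at a unique stable rest point, under a nondegeneracy condition. Conversely, a chain of anchors attains $4\eta^{2n-1}$ for η ≤ 1/2. For linear rules, both bounds carry over to zeroth-order feedback in the limit of small, fast dithers. Finally, we give a two-player quadratic game in which arbitrarily small drift destabilizes the original algorithm.

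## I. Introduction

Payoff-based Nash equilibrium (NE) seeking is meant for agents that cannot communicate. Such agents cannot be expected to share a gain or a clock. The extremum seeking algorithm in [1] takes this into account, since each agent selects its own adaptation gains. Its analysis for merely monotone games uses a Lyapunov function weighted by the inverse gains, so the gains may differ but must be constant. In this paper we ask whether they may also vary slightly over time, either in that algorithm or in a better one.

*Literature review:* Sinusoidal NE seeking was developed in [4]. To handle mere monotonicity, [1] uses the Heavy Anchor dynamics of [2], a continuous-time relative of the golden ratio algorithm [3]. These dynamics have two states per decision variable and converge exactly in every monotone game. Asynchronous zeroth-order play has been analyzed for agents with different constant sampling periods [5], and under a dominance condition on the coupling [6].

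It is known that desynchronization can destroy stability [7], and that periodic changes of a game can make particular learning algorithms diverge [8], [9]. The closest mechanism to ours is in [10], where mismatched modulation of the primal and dual paths of a primal-dual method causes parametric resonance. Limits for whole classes of learning rules are known for local stabilization [11] and for convergence rates [12], in both cases without drift. We are not aware of an earlier bound that relates drift, memory and accuracy.

*Contribution:* We show that, under drift η, the best residual attainable by a common time-invariant rule with n states is $(\Theta(\eta))^{2n-1}$. The precise guarantees are specified in Definition 2. Thus two states give exact convergence at η = 0, whereas for each fixed η > 0 a residual ν requires $\Theta(\log(1/\nu))$ states. The lower bound (Theorem 1) uses games with at most three agents. The matching algorithm (Theorem 2) works for any number of agents and any measurable drift.

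Several tools come from earlier work. Constructing a hard operator by Lipschitz extension is standard in performance estimation [16]. Lemma 2 is in the spirit of Newman's lower bound for rational approximation [13]. Our algorithm is related to pole-zero approximations of constant-phase filters [14] and to recursive regularization [15].

*Notation:* $\mathrm j$ is the imaginary unit, $\mathbf 1$ is the vector of ones, and $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. A map F is monotone if $\langle F(u)-F(v)\mid u-v\rangle\ge0$ for all u, v. It is strongly monotone if $F-\beta\,\mathrm{Id}$ is monotone for some β > 0. We use Kirszbraun's theorem: an L-Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^N$ has an L-Lipschitz extension to $\mathbb R^N$.

## II. Problem statement

We consider N agents with decisions $u_i\in\mathbb R$ and costs $J_i(u)$. The pseudogradient F has components $F_i=\partial J_i/\partial u_i$.

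**Standing assumption 1 (Regularity).** Each $J_i$ is continuous, and is continuously differentiable in $u_i$. □

**Standing assumption 2 (Monotonicity and normalization).** F is monotone and 1-Lipschitz, and $F(u^*)=0$ for some $u^*$ with $\|u^*\|\le1$. □

The NE are then the zeros of F, and we call $\|F(u)\|$ the residual. Every F as in Standing assumption 2 comes from a game, namely $J_i(u)=\int_0^{u_i}F_i(r,u_{-i})\,dr$. If F is strongly monotone, these costs also satisfy the standing assumptions of [1].

**Definition 1 (Rules and clocks).** A *rule with n states* is a pair of $C^2$ maps $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$. It is *linear* if $f(x,y)=Ax-By$ and $h(x)=Cx$. An *η-clock* is a measurable function $\rho(t)\in[1-\eta,1+\eta]^N$. The closed loop is

$$\dot x_i=\rho_i(t)\,f(x_i,F_i(u)),\qquad u_i=h(x_i),\qquad i=1,\dots,N.\tag{1}$$

□

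The rule may depend on η and on the desired accuracy. The rest points of (1) do not depend on the clock. The reduced average dynamics of [1] correspond to the linear rule

$$\dot z_i=\rho_i(u_i-z_i),\qquad \dot u_i=\rho_i(z_i-u_i-F_i(u))\tag{2}$$

with constant $\rho_i$. We return to zeroth-order feedback in Section III-C.

**Definition 2 (Accuracy).** Fix the drift η and let ν ≥ 0.

(a) A linear rule is *practically ν-accurate* if, for every strongly monotone game and every η-clock, all solutions that start in some neighborhood of the origin satisfy $\limsup_{t\to\infty}\|F(u(t))\|\le\nu$.

(b) A rule is *stably ν-accurate* if, for every strongly monotone game, (1) has exactly one rest point, which has residual at most ν and is Lyapunov stable for every η-clock. For nondegeneracy, we also require exponential stability in the one-agent games $F(u)=u-v$, $|v|\le1$, when ρ ≡ 1. □

Only strongly monotone games, with arbitrarily small modulus, appear in this definition. This makes the lower bound stronger. By [1], [2], rule (2) is 0-accurate in both senses when η = 0.

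## III. Nash equilibrium seeking with drifting gains

### A. Lower bound

**Theorem 1.** There is an absolute constant c > 0 with the following property. Let η ∈ (0,1). If a rule with n states is ν-accurate in either sense of Definition 2, then

$$\nu\ge(c\eta)^{2n-1}.$$

This remains true if accuracy is required only for games with one or three agents and for smooth periodic clocks. □

The proof has two parts. Stability under drift forces a phase margin of order η, and a rational function with this margin cannot have a large static gain.

An *operating point* is a pair $(\bar x,\bar y)$ with $f(\bar x,\bar y)=0$. At such a point we set

$$\bar u=h(\bar x),\quad A=\partial_xf,\quad B=-\partial_yf,\quad C=\partial_xh,\quad G(s)=C(sI-A)^{-1}B.$$

Let $\lambda=e^{2\pi\mathrm j/3}$, and define $E:\mathbb C\to\mathbb R^3$ by $E(w)=(\operatorname{Re}\lambda^iw)_{i=1,2,3}$. Its range is $\mathbf 1^\perp$, and $\|E(w)\|^2=\frac32|w|^2$. Define the matrix S by $SE(w)=E(\mathrm jw)$ and $S\mathbf 1=0$. It is skew-symmetric with norm one.

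**Lemma 1 (Three-phase resonance).** There is an absolute constant $\epsilon_0\in(0,1/2)$ for which the following holds with $\delta=\epsilon_0^2\eta$. Suppose either that the rule is linear and $(\bar x,\bar y)=0$, or that A has no eigenvalue with positive real part. Suppose also that, for some ω > 0,

$$3\le|G(\mathrm j\omega)|<\infty,\qquad|\operatorname{Re}G(\mathrm j\omega)|<\delta\,|G(\mathrm j\omega)|.\tag{3}$$

Then there exist a smooth periodic η-clock and a strongly monotone, 1-Lipschitz map $F:\mathbb R^3\to\mathbb R^3$ with

$$F(\bar u\mathbf 1)=\bar y\mathbf 1,\qquad F((\bar u-4\bar y)\mathbf 1)=0,$$

for which the rest point $(\bar x,\bar x,\bar x)$ is unstable. In the linear case, there are solutions that start arbitrarily close to the origin and satisfy $\|F(u(t))\|\to\infty$. □

*Proof.* We construct a growing trajectory first, and then a game that generates it.

*Step 1: one agent.* By (3) and continuity, we can choose $s=\sigma+\mathrm j\omega$ with $0<\sigma\le\epsilon_0\eta\omega$, not an eigenvalue of A, such that $\chi:=-1/G(s)=\chi_1+\mathrm j\chi_2$ satisfies

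$$|\chi|\le\tfrac12,\qquad|\chi_1|\le\delta|\chi|.$$

Consider the autonomous system

$$\dot\zeta=s\zeta,\qquad\dot x=f(x,\bar y+\operatorname{Re}\chi\zeta),\qquad\zeta\in\mathbb C.$$

Its linearization at $(0,\bar x)$ has the invariant subspace $x-\bar x=\operatorname{Re}(p\zeta)$, where $p=-\chi(sI-A)^{-1}B$ and $Cp=1$. In the linear case, set $X(\zeta)=\operatorname{Re}(p\zeta)$.

In the other case, this subspace is the unstable eigenspace. A rest point of a $C^2$ vector field has a locally invariant $C^1$ manifold tangent to its unstable eigenspace [17, Thm. 3.2.1]. Here that manifold is a graph $x=X(\zeta)$ with $X(0)=\bar x$. In both cases, near ζ = 0,

$$DX(\zeta)[s\zeta]=f(X(\zeta),\bar y+\operatorname{Re}\chi\zeta),\qquad D(h\circ X)(0)[\zeta]=\operatorname{Re}\zeta.\tag{4}$$

*Step 2: the clock.* Let $\epsilon=-\epsilon_0\eta\operatorname{sign}\chi_2$, and define

$$\Theta(re^{\mathrm j\psi})=re^{\mathrm j\psi}\exp\!\big(\epsilon(s/\omega)\cos2\psi\big),\qquad\rho_i(t)=1-2\epsilon\sin(2\omega t+4\pi i/3).$$

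Then ρ is an η-clock, and $\zeta_i(t):=\Theta(\lambda^ie^{st})$ satisfies $\dot\zeta_i=\rho_is\zeta_i$. By (4), while the $\zeta_i$ are small, $x_i=X(\zeta_i)$ solves

$$\dot x_i=\rho_if(x_i,\bar y+\operatorname{Re}\chi\zeta_i).$$

Define maps $U,Y:\mathbb C\to\mathbb R^3$ by

$$U_i(w)=h(X(\Theta(\lambda^iw)))-\bar u,\qquad Y_i(w)=\operatorname{Re}\chi\Theta(\lambda^iw).$$

The $x_i$ therefore solve (1) as soon as

$$F(\bar u\mathbf 1+U(w))=\bar y\mathbf 1+Y(w).\tag{5}$$

*Step 3: the data in (5) are monotone.* In this step, $O(b)$ denotes a function of w that vanishes at 0 and has Lipschitz constant at most an absolute multiple of b. A function $re^{\mathrm j\psi}\mapsto r\varphi(\psi)$ has Lipschitz constant at most $\sup|\varphi|+\sup|\varphi'|$. Since $|s/\omega-\mathrm j|\le|\epsilon|$, we obtain

$$\Theta(w)=w+\tfrac{\mathrm j\epsilon}{2}\bar w+\tfrac{\mathrm j\epsilon}{2}\,w^3/|w|^2+O(\epsilon^2).$$

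The third term is unchanged when w is replaced by λw. Hence, for $\alpha\in\{1,\mathrm j\}$,

$$W_\alpha(w):=(\operatorname{Re}\alpha\Theta(\lambda^iw))_{i}=E\big((\alpha-\tfrac{\mathrm j\epsilon}{2}\bar\alpha)w\big)+O(|\epsilon|)\mathbf 1+O(\epsilon^2).$$

The coefficient of w is $1-\mathrm j\epsilon/2$ for α = 1, and $\mathrm j-\epsilon/2$ for $\alpha=\mathrm j$. It follows that

$$W_{\mathrm j}-SW_1=-\epsilon E+O(|\epsilon|)\mathbf 1+O(\epsilon^2).$$

Let $m=-\epsilon\chi_2\in(0,\epsilon_0)$. Since $|\chi|\le2|\chi_2|$, we have $|\chi_1|\le2\epsilon_0m$. From $Y=\chi_1W_1+\chi_2W_{\mathrm j}$ we get

$$Y-\chi_2SW_1=mE+O(m)\mathbf 1+O(\epsilon_0m),\qquad W_1=E+O(\epsilon_0).\tag{6}$$

In the linear case $U=W_1$. Otherwise, by (4), the Lipschitz constant of $U-W_1$ on the disc $|w|\le w_0$ tends to zero with $w_0$. We choose $w_0$ so that this constant is at most $\epsilon_0m$. Then (6) also holds on this disc with U in place of $W_1$.

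Put $\Phi=Y-\chi_2SU$, and write Δ for the increment between two points of the disc, or of $\mathbb C$ in the linear case. Recall that the range of E is orthogonal to $\mathbf 1$. If $\epsilon_0$ is a small enough absolute constant, (6) gives

$$|\Delta w|\le\|\Delta U\|\le2|\Delta w|,\qquad\langle\Delta\Phi\mid\Delta U\rangle\ge m|\Delta w|^2,\qquad\|\Delta\Phi\|\le K_0m|\Delta w|,$$

where $K_0$ is absolute and independent of $\epsilon_0$. We also require $K_0^2\epsilon_0\le1/4$. Then

$$\|\Delta\Phi-\tfrac14\Delta U\|^2\le\tfrac1{16}\|\Delta U\|^2-\tfrac m4|\Delta w|^2\le L^2\|\Delta U\|^2,\qquad L:=\tfrac14\sqrt{1-m}.$$

*Step 4: the game.* By Step 3, the formula $\Psi(U(w))=\Phi(w)-\frac14U(w)$ defines an L-Lipschitz map with Ψ(0) = 0.

If $\bar y\ne0$, we shrink the disc so that $\|U(w)\|\le\|U(w)+4\bar y\mathbf 1\|$ on it, and we set $\Psi(-4\bar y\mathbf 1)=0$. The map remains L-Lipschitz. Extend Ψ to $\mathbb R^3$ by Kirszbraun's theorem, and define

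$$F(\bar u\mathbf 1+q)=\bar y\mathbf 1+\chi_2Sq+\tfrac14q+\Psi(q).$$

This map is 1-Lipschitz and strongly monotone with modulus $\frac14-L>0$. It satisfies (5), and it vanishes at $q=-4\bar y\mathbf 1$.

The solution from Step 2 tends to the rest point as $t\to-\infty$, and it satisfies $\|u(t)-\bar u\mathbf 1\|\ge e^{\sigma t}$ while $e^{\sigma t}\le w_0$. Shifting it by multiples of the clock period proves instability. In the linear case it is defined for all t, and $\|F(u(t))\|\ge(\frac14-L)e^{\sigma t}$. ∎

**Lemma 2 (Static gain).** Let G be a real, strictly proper rational function of degree at most n, and let δ ∈ (0,1). Assume the following.

(P1) If $\operatorname{Re}s\ge0$ and $1<|G(s)|<\infty$, then $\operatorname{Re}G(s)\ge0$.

(P2) There is no ω > 0 satisfying (3).

Then G has no pole at zero, and $|G(0)|\le(e^{15}/\delta)^{2n-1}$. □

*Proof.* A multiple pole at zero contradicts (P1), and a simple one contradicts (P2). We may therefore assume that $3e^n<|G(0)|<\infty$, since otherwise the bound holds. Write

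$$G(s)=G(0)\prod_{l=1}^q(1-s/s_l)^{\pm1},\qquad q\le2n-1.$$

Order the numbers $t_l=\ln|s_l|$ increasingly, and define

$$T(t)=\ln|G(0)|+\sum_l\pm\max(t-t_l,0),\qquad D(t)=-\sum_l\ln\big(1-e^{-|t-t_l|}\big).$$

For $t\notin\{t_l\}$, the slope $k(t)=T'(t)$ is an integer with $|k|\le n$. On the circle $|s|=e^t$, we extract $-s/s_l$ from each factor with $t_l<t$. Since nonreal roots come in conjugate pairs, this gives

$$G(s)=\pm e^{T(t)}(s/|s|)^{k(t)}e^{Z(s)},\qquad|Z(s)|\le D(t),\tag{7}$$

with Z continuous on the circle. Termwise integration of the logarithmic series gives, for every $\ell\ge0$,

$$\int_{\{t:\ \min_l|t-t_l|>\ell\}}D(t)\,dt\le2q\sum_{p\ge1}\frac{e^{-p\ell}}{p^2}\le4qe^{-\ell}.\tag{8}$$

Because G is strictly proper, $T(t)\to-\infty$ as $t\to\infty$. Let $t_*$ be the first point at which $T=n+\ln3$. We claim that, for $t<t_*$,

$$|k|\ge2\ \Rightarrow\ |k|\le2D,\qquad\qquad|k|=1\ \Rightarrow\ D\ge\delta.\tag{9}$$

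Both implications are clear if $D\ge n$. Otherwise, (7) gives $3<|G|<\infty$ on the whole circle. By (P1), the argument of G at the two ends of the right semicircle then differs by at most π. By (7), it differs by at least $\pi|k|-2D$. Hence $|k|-1\le D$, which proves the first implication. If $|k|=1$, then (7) and (P2) give $\delta\le|\sin\operatorname{Im}Z(\mathrm je^t)|\le D$, which proves the second.

The slope k is odd exactly on $(t_1,t_2)\cup(t_3,t_4)\cup\cdots$, where the last interval may be unbounded. These intervals have q finite endpoints in total. So the points in them that lie within $\ell=\ln(1/\delta)$ of some $t_l$ have measure at most $q\ell$. By (8) and (9), the other points $t<t_*$ with $|k|=1$ have measure at most $4qe^{-\ell}/\delta=4q$. The points with $|k|\ge2$ contribute at most 8q to $\int_{-\infty}^{t_*}|k|$. Therefore

$$\ln|G(0)|-n-\ln3\le\int_{-\infty}^{t_*}|k|\,dt\le q\ln(1/\delta)+12q.$$

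The bound follows from $q\le2n-1$ and $n+\ln3\le3(2n-1)$. ∎

*Proof of Theorem 1.* Set $\delta=\epsilon_0^2\eta$ and $c=\epsilon_0^2e^{-15}/8$. We may assume that ν ≤ 1/12. For $\operatorname{Re}\chi>0$ and $|\chi|\le1$, define the matrix $M_\chi$ by

$$M_\chi E(w)=E(\chi w),\qquad M_\chi\mathbf 1=\mathbf 1.$$

It is strongly monotone, has norm one, and has eigenvalues $1,\chi,\bar\chi$.

*Case (a).* We use the operating point (0,0). Consider the game $F(u)=u-1$ with ρ ≡ 1 and zero initial state. The signal $y=F(u)$ is bounded, and its Laplace transform is $-1/(s(1+G(s)))$. Letting $s\downarrow0$ gives

$$\lim_{s\downarrow0}|1+G(s)|^{-1}\le\limsup_{t\to\infty}|y(t)|\le\nu.$$

Suppose that (P1) fails. By continuity, it fails at some s with $\operatorname{Re}s>0$ that is not an eigenvalue of A. Let $\chi=-1/G(s)$ and $p=-\chi(sI-A)^{-1}B$. In the game $F(u)=M_\chi u$ with ρ ≡ 1, every multiple of $x_i=\operatorname{Re}(p\lambda^ie^{st})$ is a solution. The nonzero multiples have unbounded residual, which contradicts accuracy. Thus (P1) holds, and (P2) holds by Lemma 1.

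*Case (b).* Let $\bar x(v)$ be the rest point in the game $F(u)=u-v$, and let $\bar y(v)=h(\bar x(v))-v$. Exponential stability implies that the Jacobian $A-BC$ is Hurwitz [18, Cor. 4.3]. By uniqueness and the implicit function theorem, $\bar x$ is $C^1$ on (−1,1), and

$$\bar y'(v)=C(BC-A)^{-1}B-1=-\lim_{s\to0}(1+G(s))^{-1}.$$

Since $|\bar y|\le\nu$, the mean value theorem gives a point $v\in[-\frac14,\frac14]$ with $|\bar y'(v)|\le4\nu$. We fix the corresponding operating point.

The game $F(u)=\bar y\mathbf 1+M_\chi(u-\bar u\mathbf 1)$ has its NE $v\mathbf 1$ in the unit ball, and it has the rest point $(\bar x,\bar x,\bar x)$. For ρ ≡ 1, the spectrum of the linearization contains that of $A-\chi BC$. Stability therefore excludes eigenvalues of $A-\chi BC$ with positive real part [18, Thm. 4.7]. Letting χ → 0 shows that A has none either. The identity

$$\det(sI-A+\chi BC)=\det(sI-A)\,(1+\chi G(s))$$

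now gives (P1) for $\operatorname{Re}s>0$, and continuity extends it to the imaginary axis. Moreover, $|\bar u-4\bar y|=|v-3\bar y|\le\frac12$. So the game in Lemma 1 has its NE in the unit ball, and (P2) holds.

In both cases, Lemma 2 applies and yields

$$4\nu\ge\frac1{1+|G(0)|}\ge\frac12\,(e^{-15}\delta)^{2n-1}.$$

This implies the theorem. ∎

### B. A matching algorithm

We attach the decision to an anchor, that anchor to a slower one, and so on. The last anchor is attached to the origin. For η ∈ (0,1), set

$$\theta=\frac{1-\eta}2,\qquad Q=\frac{4\theta}{\eta^2},\qquad g=\frac{\theta^2}{128(1+Q)},$$

$$r_1=\frac\theta\eta,\qquad R_k=r_1+\dots+r_k,\qquad r_{k+1}=QR_k.$$

Thus $R_n=(\theta/\eta)(1+Q)^{n-1}$. In collective form, with $z_k\in\mathbb R^N$, $u=z_1$, $z_{n+1}=0$ and $\Gamma(t)=\operatorname{diag}(\rho(t))$, the algorithm is

$$\dot z_k=g^{k-1}\Gamma(t)(y_k-y_{k-1}),\qquad y_0=F(z_1),\quad y_k=\frac{z_{k+1}-z_k}{r_k},\qquad k=1,\dots,n.\tag{10}$$

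This is a linear rule with n states. For n = 1 it is Tikhonov regularization. For n = 2, deleting the term $y_2$ gives a Heavy Anchor system.

**Theorem 2.** Let η ∈ (0,1) and let the Standing assumptions hold. Then (10) has a unique rest point $\bar z$, whose residual is at most $1/R_n$. For every η-clock and every initial state,

$$\|z(t)-\bar z\|\le M e^{-\sigma_nt}\|z(0)-\bar z\|,\qquad\sigma_n=\frac{\theta g^{n-1}}{2R_n},$$

where M depends only on n and η. □

*Proof.* Let $F^0=F$. For k ≥ 1, let $F^k(z)$ be the unique solution y of $y=F(z-R_ky)$. This is the Yosida approximation of F [19, Ch. 23]. Monotonicity gives

$$\langle F^k(z)-F^k(z')\mid z-z'\rangle\ge R_k\|F^k(z)-F^k(z')\|^2.\tag{11}$$

Since $r_k\le R_k$, the map $P_k=\mathrm{Id}-r_kF^k$ is 1-Lipschitz. The defining equation also gives $F^{k-1}\circ P_k=F^k$. Introduce

$$e_k=z_k-P_k(z_{k+1}),\qquad d_k=F^{k-1}(z_k)-F^{k-1}(z_k-e_k),\qquad p_k=\|e_k\|/r_k.$$

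Then $y_k=F^k(z_{k+1})-e_k/r_k$, and so

$$\dot z_k=-g^{k-1}\Gamma\Big(\frac{e_k}{r_k}+d_k-\frac{e_{k-1}}{r_{k-1}}\Big),\tag{12}$$

where the last term is absent for k = 1.

Next we bound the effect of the drift. We have

$$\langle e_k\mid\Gamma d_k\rangle\ge\langle e_k\mid d_k\rangle-\eta\|e_k\|\|d_k\|.$$

For k = 1, Standing assumption 2 shows that the right-hand side is at least $-\eta\|e_1\|^2$. For k ≥ 2, (11) and completion of the square show that it is at least $-\eta^2\|e_k\|^2/(4R_{k-1})$. By the choice of $r_k$, both bounds equal $-\theta\|e_k\|^2/r_k$. Since $\Gamma\succeq2\theta I$, we conclude that

$$\langle e_k\mid\Gamma(e_k/r_k+d_k)\rangle\ge\theta\|e_k\|^2/r_k.\tag{13}$$

Inequality (11) also gives $\|d_{k+1}\|\le Qp_{k+1}$. Set $p_0=p_{n+1}=0$. By (12), almost everywhere,

$$\Big\|\frac d{dt}P_k(z_{k+1})\Big\|\le\|\dot z_{k+1}\|\le2g^k\big((1+Q)p_{k+1}+p_k\big).$$

Combining this with (12) and (13), at almost every time with $p_k>0$ we get

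$$r_k\dot p_k\le g^{k-1}\big[-\theta p_k+2p_{k-1}+2g\big((1+Q)p_{k+1}+p_k\big)\big].\tag{14}$$

Let $K=8/\theta$, and consider the Lyapunov function $V=\max_kp_k/K^k$. At a maximizing index, $p_{k-1}\le p_k/K$ and $p_{k+1}\le Kp_k$. The bracket in (14) is then at most

$$\big(-\theta+2/K+4g(1+Q)K\big)p_k=-\tfrac\theta2p_k.$$

Since V is locally Lipschitz in time, $\dot V\le-\sigma_nV$ almost everywhere.

The recursion $\bar z_k=P_k(\bar z_{k+1})$, with $\bar z_{n+1}=0$, defines the only zero of V. By (12) it is a rest point. Each $P_k$ is 1-Lipschitz, so

$$\|z_k-\bar z_k\|\le\sum_{l\ge k}\|e_l\|,\qquad\|e_k\|\le\|z_k-\bar z_k\|+\|z_{k+1}-\bar z_{k+1}\|.$$

Thus V is equivalent to $\|z-\bar z\|$, with constants that depend only on n and η. This proves the exponential bound and uniqueness.

At the rest point all $y_k$ equal $F(\bar z_1)$, and summing $r_ky_k$ gives $R_nF(\bar z_1)=-\bar z_1$. Monotonicity then implies $\langle\bar z_1\mid\bar z_1-u^*\rangle\le0$. Hence $\|\bar z_1\|\le\|u^*\|\le1$, and the residual is at most $1/R_n$. ∎

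For η ≤ 1/2 we have $r_1\ge1/(4\eta)$ and $Q\ge\eta^{-2}$. The two theorems therefore give the following.

**Corollary 1.** Let $\nu_n(\eta)$ be the infimum of the accuracies of rules with n states, in either sense of Definition 2. For all n ≥ 1 and 0 < η ≤ 1/2,

$$(c\eta)^{2n-1}\le\nu_n(\eta)\le4\eta^{2n-1}.$$

For each fixed η ∈ (0,1), the least number of states that gives accuracy ν is $\Theta(\log(1/\nu))$ as ν → 0. □

### C. Zeroth-order feedback

Following [1], we implement a linear rule by replacing $F_i(u)$ in (1) with

$$\tilde F_i(u,t)=\frac2aJ_i(u+a\mu(t))\,\mu_i(t),\qquad\mu_i(t)=\cos(\kappa_it/\gamma+\phi_i).\tag{15}$$

Here a is the dither amplitude, and γ is the ratio of the adaptation speed to the dither speed. We take the $\kappa_i$ to be rationally independent. The oscillators do not drift and are not counted among the n states. "For small (a, γ)" means for all sufficiently small a > 0 and, given a, all sufficiently small γ > 0.

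**Lemma 3 (Averaging).** Fix a game, a linear rule for each agent, and numbers $T,\Delta,\ell,v>0$. For small (a, γ), every zeroth-order solution exists on [0,T] and stays within v of the solution of (1) with the same clock and initial state. This holds uniformly over phases, ℓ-Lipschitz η-clocks, and initial states of norm at most Δ. □

The proof is a standard averaging argument, given in the Appendix.

**Corollary 2.** Let η ∈ (0,1).

(i) Fix a game and $\Delta,\ell,v>0$. For small (a, γ), the zeroth-order version of (10) satisfies $\limsup_{t\to\infty}\|F(u(t))\|\le1/R_n+v$ for all ℓ-Lipschitz η-clocks and all initial states of norm at most Δ.

(ii) Fix a linear rule with n states and $0\le\nu<(c\eta)^{2n-1}$. There are a game, a smooth periodic η-clock and an initial state in the unit ball with the following property. For every T and for small (a, γ), the zeroth-order solution satisfies $\|F(u(t))\|>\nu$ at some time t ≥ T. □

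*Proof.* (i) In Theorem 2, choose T with $Me^{-\sigma_nT}\le1/2$. Choose a ball around $\bar z$ that contains the initial states, and apply Lemma 3 on this ball with a tolerance $v'$ below half its radius. The distances $b_k=\|z(kT)-\bar z\|$ satisfy $b_{k+1}\le b_k/2+v'$. So the states z(kT) remain in the ball, and $\limsup_{t\to\infty}\|z(t)-\bar z\|\le(2M+1)v'$. It suffices to take $v'\le v/(2M+1)$.

(ii) Theorem 1 provides a solution of (1), starting in the unit ball, whose residual exceeds ν at arbitrarily late times. Apply Lemma 3 up to one such time t ≥ T. ∎

## IV. Example: failure of the golden ratio algorithm

Rule (2) has transfer function $(s+1)/(s(s+2))$. Its pole at zero gives exact convergence without drift, and by Lemma 1 it also causes divergence under any positive drift. We now show that two agents with quadratic costs suffice, even with the filter of [1] and with unequal nominal gains. Consider

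$$J_1=-J_2=\omega\big(u_1u_2+\tfrac\beta2u_1^2-\tfrac\beta2u_2^2\big).\tag{16}$$

This is a strongly monotone version of the first example in [1]. With gains $\gamma_i\propto\rho_i(t)$ and $\varepsilon_i=\varepsilon k_i$, and after a change of time unit, the average dynamics of [1] read

$$\dot z_i=k_i\rho_i(u_i-z_i),\qquad\dot u_i=k_i\rho_i(z_i-u_i-\xi_i),\qquad\varepsilon\dot\xi_i=\rho_i(F_i(u)-\xi_i).\tag{17}$$

**Proposition 1.** For every η ∈ (0,1) and $k_1,k_2>0$, there exist ω, β > 0 and a smooth periodic η-clock such that (16)–(17) has an exponentially growing solution for all sufficiently small ε > 0. □

*Proof.* We start from the system

$$p_1'=-\tfrac12k_1\rho_1(\beta p_1+p_2),\qquad p_2'=-\tfrac12k_2\rho_2(\beta p_2-p_1).\tag{18}$$

For β = 0 and constant ρ, a quarter of an oscillation maps (1,0) to $(0,b)$ and (0,1) to $(-1/b,0)$, where $b=\sqrt{k_2\rho_2/(k_1\rho_1)}$. Use $\rho=(1-\eta,1+\eta)$ for one quarter, swap the two rates for the next quarter, and repeat. The monodromy matrix has the eigenvalue $-(1+\eta)/(1-\eta)$. By continuity, its spectral radius remains above one when we smooth ρ in $L^1$ and take β > 0 small.

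Next consider (17) with $\xi=F(u)$. In the time $\tau=\omega t$ and the variables $p=(u+z)/2$ and $d=u-z$, it becomes

$$p_i'=-\tfrac12k_i\rho_iF_i(u)/\omega,\qquad\omega d_i'=-k_i\rho_i(2d_i+F_i(u)).$$

The map $F/\omega$ does not depend on ω. As ω → 0, the boundary layer is uniformly exponentially stable and the reduced system is (18). By Tikhonov's theorem on finite intervals [18, Thm. 11.1], the monodromy matrix converges to a matrix whose nonzero eigenvalues are those of (18). We fix a small ω for which the spectral radius exceeds one. The same argument for the fast variable ξ, as ε → 0, completes the proof. ∎

By Lemma 3, for small (a, γ) the zeroth-order algorithm then has solutions that start in a prescribed neighborhood of the equilibrium and whose variables (z,u) leave a prescribed bounded set. Hence the semi-global practical stability in [1, Thm. 1] does not extend to gains that drift by any fixed positive percentage.

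## V. Conclusion

Uncoordinated constant gains are compatible with exact convergence in monotone games, but drifting gains impose a trade-off between memory and accuracy. For a common time-invariant rule, in the senses of Definition 2, the first state gives a residual of order η and each further state improves it by a factor of order η². We have not optimized the constant c. The lower bound does not cover rules that differ between agents, depend explicitly on time, or use resets, nor nonlinear rules that only guarantee small persistent oscillations. Whether a finite-dimensional hybrid rule can converge exactly under drift remains open.

## Appendix: Proof of Lemma 3

Let $\bar F_i(u)$ be the average of (15) over independent uniform phases $\psi_1,\dots,\psi_N$. Integration by parts in $\psi_i$ gives

$$\bar F_i(u)=\mathbb E\big[2\sin^2\psi_i\;F_i(u+a\cos\psi)\big],$$

where the cosine acts componentwise. Hence $|\bar F_i-F_i|\le a\sqrt N$.

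Now fix a. By the Kronecker–Weyl theorem, the time average of $\tilde F_i(u,\cdot)$ over an interval of length $\sqrt\gamma$ tends to $\bar F_i(u)$ as γ → 0. The convergence is uniform in the phases, in the position of the interval, and in u on compact sets.

On [0,T], all the solutions of (1) under consideration lie in one ball. Until it leaves the unit neighborhood of that ball, a zeroth-order solution is Lipschitz in time, with a constant independent of γ. Split time into intervals of length $\sqrt\gamma$, and freeze u and ρ on each interval. Up to the exit time, and uniformly in the stated data, this gives

$$\int_0^t\rho_i(\tau)\big(\tilde F_i(u(\tau),\tau)-\bar F_i(u(\tau))\big)\,d\tau\to0\qquad(\gamma\to0).$$

Since F is Lipschitz, Gronwall's inequality bounds the distance between the two solutions by $K_1(a+o(1))$. Here $K_1$ is independent of a and γ, and $o(1)\to0$ as γ → 0 for fixed a. For small (a, γ), this distance is below min(v,1). The exit therefore does not occur before T, and the claim follows. ∎
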